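\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Kurdyka--\L ojasiewicz exponent of the graph Ginzburg--Landau model and the rate of boosted convex splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate proved by Shen, Shang and Sun for their boosted second-order convex splitting algorithm depends on a Kurdyka--\L ojasiewicz exponent, which they leave undetermined for the graph Ginzburg--Landau model. We show that its worst value over weighted graphs with $N$ vertices is $1-2^{-\Theta(N)}$. For unweighted graphs without labels and rational $\epsilon^2\le 1/10$ there is a dichotomy: this worst case persists if $\epsilon^{-2}$ is an integer, and otherwise the exponent is $1/2$ on every graph. We also show that the algorithm attains slow rates from open sets of initial points, with either line search and any fixed preconditioner. If the model parameters satisfy $\epsilon\eta\ge2$, each of the rates $n^{-1/2},n^{-1/4},n^{-1/6},\dots$ occurs on a weighted tree whose energy has a single critical point. If a quadratic mass penalty is added, the rate $n^{-1/(2^{k+1}-2)}$ occurs at the unique global minimizer on a graph with $4k+2$ vertices. Without that penalty, our exponentially degenerate points are saddles.
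\end{abstract}

\paragraph{MSCodes.} 65K10, 90C26, 14P10, 05C50.

\section{Introduction}\label{sec:intro}
The subject of this paper is the graph Ginzburg--Landau problem \cite{BF}
\begin{equation}\label{eq:E}
\min_{u\in\R^N}E(u)=\underbrace{\frac{\epsilon}{2}\sum_{i,j}w_{ij}(u_i-u_j)^2+\frac\eta2\sum_i\Lambda_i(u_i-\ell_i)^2}_{H(u)}+\underbrace{\frac1{4\epsilon}\sum_i(u_i^2-1)^2}_{F(u)} .
\end{equation}
Here $\epsilon,\eta>0$, the first sum runs over ordered pairs, and $w_{ij}=w_{ji}\ge0$. The number $\Lambda_i\in\{0,1\}$ records whether vertex $i$ carries a label $\ell_i\in\{\pm1\}$. We also use the energy $E_\mu(u)=E(u)+\frac\mu2(\sum_iu_i)^2$ with $\mu\ge0$. Its extra term penalizes unbalanced classes and is counted as part of $H$.

Shen, Shang and Sun \cite{SSS} minimize energies $H+F$ by a BDF2 and Adams--Bashforth splitting, combined with preconditioning and with the boosting line search of \cite{AFV}. They prove global convergence through the Kurdyka--\L ojasiewicz (KL) property. Their local rate \cite[Theorem 2]{SSS}, which follows \cite{AB}, is governed by the KL exponent $\theta$ of a modified energy. It is at least linear for $\theta\le1/2$, and otherwise reads
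\begin{equation}\label{eq:rate}
\|u^n-u^*\|=O\big(n^{-1/(m-2)}\big),\qquad m=\frac1{1-\theta}.
\end{equation}
They apply the method to two models. For least squares with the SCAD penalty the exponent is $1/2$ \cite{LP}. For \eqref{eq:E}, which was also treated in \cite{SST}, they note only that a polynomial has the KL property \cite[Remark 5]{SSS}. We ask how good a rate can be guaranteed for this second model.

For a general quartic in $N$ variables, D'Acunto and Kurdyka \cite{DK} give $m\le4\cdot9^{N-1}$, and Gwo\'zdziewicz \cite{Gw} gives $m\le3^N+1$ at strict local minimizers. The quartic $x_1^4+\sum_{i\ge2}(x_{i-1}-x_i^2)^2$ has $m=2^{N+1}$; see Koll\'ar \cite{Ko}. We borrow its principle of repeated squaring. The example itself does not apply, because the nonlinearity in \eqref{eq:E} is fixed and separable, and the variables interact only through a Laplacian. Such structure often lowers the exponent a great deal. For a quadratic plus a separable quartic on the sphere, dimension-free exponents were proved in several cases in \cite{ZMWY}, and other structured problems are studied in \cite{LP,JO,ERA}. Convex splitting is known to move Allen--Cahn interfaces slowly \cite{DOSW}, but that is a different question from the rate at the limit point. We know of no earlier lower bound on $m$ for \eqref{eq:E} that grows with $N$.

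We obtain four results. First, for all $\epsilon,\eta$ and $N\ge10$, the worst value of $m$ lies between $2\cdot3^{\lfloor(N-7)/3\rfloor}$ and $3^N+1$ (Theorem \ref{thm:worst}). The lower bound comes from a saddle point on a planar graph with equal weights. Second, on unweighted graphs without labels the answer depends on the arithmetic of $\epsilon$ (Theorem \ref{thm:dichotomy}). For instance, $m$ can be exponential in $N$ when $\epsilon=0.1$, while $m=2$ on every graph when $\epsilon=0.3$. Third, for $\mu\ge1/(\epsilon N)$, the bound \eqref{eq:rate} is attained with $m=2^{k+1}$ and $N=4k+2$ at the unique global minimizer of $E_\mu$ (Theorem \ref{thm:exp}). Fourth, for $\epsilon\eta\ge2$ and without any penalty, it is attained for every even $m\ge4$ on a tree with $3(m-2)/2$ vertices and one critical point (Theorem \ref{thm:tree}). The last two results hold for open sets of initial points, under the step size conditions of \cite{SSS}.

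Section \ref{sec:alg} recalls the algorithm and finds its exact rate at a degenerate minimizer. Section \ref{sec:KL} bounds the KL exponent and proves the dichotomy. Section \ref{sec:slow} constructs the degenerate minimizers, and Section \ref{sec:conclusion} lists what remains open.

\section{The algorithm and its local rate}\label{sec:alg}
\subsection{Preliminary}
We write $a\asymp b$ if $C^{-1}b\le a\le Cb$. Constants may depend on the graph and on the parameters, and in rate statements also on $u^0$. They never depend on $n$.

\begin{definition}
$E$ has KL exponent $\theta$ at a critical point $u^*$ if $\|\nabla E(u)\|\ge c\,(E(u)-E(u^*))^\theta$ for some $c>0$ and all $u$ near $u^*$ with $E(u)>E(u^*)$. Let $\theta(E)$ be the infimum of the exponents $\theta\ge1/2$ that are valid at every critical point, and put $m(E)=1/(1-\theta(E))$.
\end{definition}

\begin{definition}
Let $m\ge4$ be even. A point $u^*$ is a \emph{minimizer of order $m$} if $E=E(u^*)+t^m+\|z\|^2$ in some analytic coordinates $(t,z)\in\R\times\R^{N-1}$ centered at $u^*$.
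\end{definition}

It suffices to check that $E-E(u^*)\asymp t^m+\|z\|^2$ in some analytic coordinates. Indeed, the Hessian is then positive semidefinite of rank $N-1$. The splitting lemma \cite[Section 11]{AGV} gives analytic coordinates with $E=E(u^*)+\Phi(t)+\|z\|^2$. The order of $\Phi$ at $0$ is the least exponent $r$ for which $E(u)-E(u^*)\ge c\|u-u^*\|^r$ locally, and this is $m$.

At a critical point of $E$, the equations at a largest and at a smallest coordinate show that $u\in[-1,1]^N$. On this cube $f=\nabla F$ has Lipschitz constant $2/\epsilon$.

Put $G_r(x)=\frac14x^4-\frac r2x^2$, and let $G_r[x,y]$ be the polynomial $(G_r(x)-G_r(y))/(x-y)$. Candido's classical identity $a^4+b^4+(a+b)^4=2(a^2+ab+b^2)^2$ gives
\begin{equation}\label{eq:id}
G_r(a)+G_r(b)+G_r(a+b)=\tfrac12(a^2+ab+b^2-r)^2-\tfrac12r^2 .
\end{equation}
Both exponential constructions rest on \eqref{eq:id}.

\subsection{The algorithm and its energy estimate}
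In the rest of this section $E$ may be replaced by $E_\mu$. Fix $L\ge2/\epsilon$, a time step $\delta t$ with $\nu:=2/(3\delta t)>L$, and a symmetric matrix $M\succeq0$, which encodes the preconditioner. Put
\[
\Delta^n=u^n-u^{n-1},\qquad s_n=\|\Delta^n\|,\qquad p^n=\nu\Delta^n-f(u^n)+f(u^{n-1}).
\]
Since $H$ is quadratic, the iteration of \cite[Algorithm 1]{SSS}, started from $u^{-1}=u^0$, is
\begin{equation}\label{eq:alg}
\begin{gathered}
(3\nu I+M+\nabla^2H)\,d^n=-\nabla E(u^n)+p^n+\varsigma M\Delta^n,\\
y^n=u^n+d^n,\qquad u^{n+1}=y^n+\lambda_nd^n,\qquad 0\le\lambda_n\le\bar\lambda .
\end{gathered}
\end{equation}
Up to a constant, the line search energy of \cite{SSS} is $E^n(u)=E(u)+\nu\|u-u^n\|^2-\langle p^n,u-u^n\rangle$. The two variants, with the step bounds of \cite[Theorems 1 and 3]{SSS}, satisfy the following conditions.
\begin{itemize}
\item FlowBBAp: $\varsigma=0$, $E^n(u^{n+1})\le E^n(y^n)$, and $(1+\bar\lambda)^2<\frac{2\nu}L-\frac12$.
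\item FlowBBApe: $\varsigma=\frac13$, $E(u^{n+1})\le E(y^n)$, and $(1+\bar\lambda)^2<\min\{\frac{5\nu-2L}{\nu+L},5\}$.
\end{itemize}
A \emph{run} is any infinite sequence satisfying \eqref{eq:alg} and one of these two sets of conditions; no stopping test is applied. This covers Armijo backtracking with any parameters, as well as the unboosted scheme. The inequalities on $L$ are strict. We may therefore increase $L$ slightly and assume that $f$ is $L$-Lipschitz on an open convex set $\Omega\supset[-1,1]^N$.

The next lemma is a form of the estimates in \cite[Section 3]{SSS} that covers both variants.

\begin{lemma}\label{lem:descent}
There are $c_0,C>0$ and a positive definite quadratic form $\mathcal Q$ with the following properties. If $u^{n-1},u^n\in\Omega$, then
\begin{equation}\label{eq:rel}
\|\nabla E(u^n)\|\le C(s_n+s_{n+1}),\qquad s_{n+1}\le C(s_n+\|\nabla E(u^n)\|).
\end{equation}
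If also $u^{n+1}\in\Omega$, then $V_n=E(u^n)+\mathcal Q(\Delta^n)$ satisfies
\begin{equation}\label{eq:dec}
V_{n+1}\le V_n-c_0(s_n^2+s_{n+1}^2).
\end{equation}
\end{lemma}
\begin{proof}
We have $\|p^n\|\le(\nu+L)s_n$ and $\Delta^{n+1}=(1+\lambda_n)d^n$, so \eqref{eq:alg} gives \eqref{eq:rel}. The descent lemma for $F$ and \eqref{eq:alg} give
\[
E(y^n)\le E(u^n)-(3\nu-\tfrac L2)\|d^n\|^2+\langle p^n,d^n\rangle-\|d^n\|_M^2+\varsigma\langle M\Delta^n,d^n\rangle,
\]
where $\|d\|_M^2=\langle Md,d\rangle$. Now use the line search condition and Young's inequality. For the two variants we obtain, respectively,
\begin{align*}
E(u^{n+1})&\le E(u^n)+\tfrac{\nu+L}2s_n^2-\Big(\tfrac{\nu-L}2+\tfrac{2\nu-L/2}{(1+\bar\lambda)^2}\Big)s_{n+1}^2,\\
E(u^{n+1})&\le E(u^n)+\tfrac{\nu+L}2s_n^2+\tfrac16\|\Delta^n\|_M^2-\tfrac{5\nu-2L}{2(1+\bar\lambda)^2}s_{n+1}^2-\tfrac{5}{6(1+\bar\lambda)^2}\|\Delta^{n+1}\|_M^2 .
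\end{align*}
In both lines the coefficient of $-s_{n+1}^2$ equals $\frac{\nu+L}2+2c_0$ for some $c_0>0$. Take $\mathcal Q(\Delta)=(\frac{\nu+L}2+c_0)\|\Delta\|^2+\frac\varsigma2\|\Delta\|_M^2$.
\end{proof}

\subsection{The exact rate at a degenerate minimizer}
The line search makes the iteration map discontinuous, so we avoid center manifolds. We follow instead the idea of Otto and Reznikoff \cite{OR} of deducing slow motion from energy inequalities alone.

\begin{proposition}\label{prop:rate}
Let $u^*\in[-1,1]^N$.
\begin{itemize}
\item[\rm(i)] If $u^*$ is a nondegenerate critical point, every run converging to $u^*$ converges R-linearly.
\item[\rm(ii)] If $u^*$ is a minimizer of order $m$, there is an open set $U$ with $u^*\in\overline U$ such that every run with $u^0\in U$ satisfies
\begin{equation}\label{eq:exact}
\|u^n-u^*\|\asymp n^{-1/(m-2)},\qquad E(u^n)-E(u^*)\asymp n^{-m/(m-2)} .
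\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Normalize $E(u^*)=0$. In (i), for large $n$ we have $V_n\downarrow0$ and $\|u^n-u^*\|\le C(s_n+s_{n+1})$. Hence $V_n\le C(s_n^2+s_{n+1}^2)\le C'(V_n-V_{n+1})$. So $V_n$, $s_n$ and $\|u^n-u^*\|$ decay geometrically.

For (ii), take a small ball $B\subset\Omega$ about $u^*$ on which the coordinates $(t,z)$ are bi-Lipschitz. On $B$ we have $\|\nabla E\|\asymp|t|^{m-1}+\|z\|$ and $E\ge c\|u-u^*\|^m$. Suppose that $u^{n-1},u^n\in B$ and that $V_n$ is small. Then $\|u^n-u^*\|$ and $s_n$ are small, so $u^{n+1}\in B$ by \eqref{eq:rel}, and $V_{n+1}\le V_n$. Thus a run started close to $u^*$ stays as close to $u^*$ as we wish.

By \eqref{eq:rel}, $V_n\le C(s_n+s_{n+1})^{m/(m-1)}$. Hence $V_{n+1}\le V_n-cV_n^{2-2/m}$, which gives $V_n=O(n^{-m/(m-2)})$ and both upper bounds.

For the lower bounds, let $(t_n,z_n)$ be the coordinates of $u^n$ and define $g_n\ge0$ by
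\[
g_n^2=V_n-t_n^m=\|z_n\|^2+\mathcal Q(\Delta^n)\le C(s_n^2+s_{n+1}^2).
\]
Convexity of $t^m$ gives $t_n^m-t_{n+1}^m\le C|t_n|^{m-1}s_{n+1}$. By \eqref{eq:dec} and Young's inequality,
\[
g_{n+1}^2\le g_n^2-\tfrac{c_0}2(s_n^2+s_{n+1}^2)+C|t_n|^{2m-2}.
\]
This and \eqref{eq:rel} yield constants $q\in(0,1)$ and $C_1$ with
\[
g_{n+1}\le qg_n+C_1|t_n|^{m-1},\qquad |t_{n+1}-t_n|\le C_1(g_n+|t_n|^{m-1}).
\]
Put $K=(C_1+1)/(1-q)$ and $\tau_n=t_n-Kg_n$. Then
\[
\tau_{n+1}\ge\tau_n+g_n-(K+1)C_1|\tau_n+Kg_n|^{m-1}\ge\tau_n-C_2|\tau_n|^{m-1},
\]
because $g_n$ is small and absorbs any fixed multiple of $g_n^{m-1}$. The map $x\mapsto x-C_2x^{m-1}$ is increasing and positive for small $x>0$. So $\tau_0>0$ implies $t_n\ge\tau_n\ge cn^{-1/(m-2)}$. Since $g_0=\|z_0\|$, we can take for $U$ the part of the cone $\{t>K\|z\|\}$ near $u^*$.
\end{proof}

\section{The KL exponent of the graph Ginzburg--Landau energy}\label{sec:KL}
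\subsection{The worst case on $N$ vertices}
The upper bound is a standard B\'ezout argument. It gives the value of \cite{Gw} at all critical points.

\begin{proposition}\label{prop:upper}
$E_\mu$ has finitely many critical points, and $m(E_\mu)\le3^N+1$.
\end{proposition}
\begin{proof}
Each $\epsilon\,\partial_iE_\mu$ equals $u_i^3$ plus an affine function. Modulo the ideal generated by these derivatives, every polynomial is thus a combination of the $3^N$ monomials with all exponents at most $2$. For each $i$, the ideal therefore contains a nonzero polynomial in $u_i$ alone of degree at most $3^N$. This proves finiteness, and gives $\|u-u^*\|^{3^N}\le C\|\nabla E_\mu(u)\|$ near each critical point $u^*$. By the Bochnak--\L ojasiewicz inequality \cite{BL}, every function $\varphi$ analytic near $u^*$ satisfies $|\varphi(u)-\varphi(u^*)|\le C\|u-u^*\|\,\|\nabla\varphi(u)\|$ locally. Hence $|E_\mu(u)-E_\mu(u^*)|\le C\|\nabla E_\mu(u)\|^{1+3^{-N}}$.
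\end{proof}

Now consider a graph without labels whose edges all have weight $w$. Put $\kappa=1/(2\epsilon^2w)$ and $z=\sqrt\kappa\,u$. Up to a positive factor and an additive constant, $E$ equals
\begin{equation}\label{eq:unw}
\mathcal E(z)=\sum_iG_{\kappa-\deg i}(z_i)-\sum_{\text{edges }ij}z_iz_j .
\end{equation}
For $k\ge1$, the graph $\Gamma_k$ consists of a path $p_0p_1\cdots p_k$, a triangle $p_{j-1}a_jb_j$ for each $1\le j\le k$, and three leaves attached to $p_k$. It has $3k+4$ vertices. We complete it at $p_0$ in two ways.
\begin{itemize}
\item $\Gamma_k'$ has three more leaves attached to $p_0$. It is planar and has $3k+7$ vertices.
\item $\Gamma_{k,l}$ consists of two copies of $\Gamma_k$, an edge between the two vertices $p_0$, and $l\ge0$ further vertices, each joined to all vertices of both copies. It has $6k+8+l$ vertices.
\end{itemize}

\begin{lemma}\label{lem:chain}
We have $m(E)\ge2\cdot3^k$ on $\Gamma_k'$ with $\kappa=4$ and on $\Gamma_{k,l}$ with $\kappa=4+l$. We have $m(E)\ge2\cdot2^k$ on $\Gamma_{k,l}$ with $\kappa=\frac{11}2+l$.
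\end{lemma}
\begin{proof}
Let $(c,\zeta,d)=(0,0,3)$ in the first two cases and $(c,\zeta,d)=(\frac32,\frac1{\sqrt2},2)$ in the third. The map $G_c'(x)=x^3-cx$ sends $\pm\zeta$ to $\mp\zeta$ with local degree $d$. In particular $G_c''(\pm\zeta)=0$. We denote a vertex and its value by the same letter.

\emph{Step 1: reduction to one chain.} On $\Gamma_{k,l}$, the energy is invariant under the orthogonal map that exchanges the copies and changes all signs. At a fixed point of this map the gradient lies in the fixed subspace, so we may restrict $\mathcal E$ to that subspace. There the $l$ extra vertices have value $0$. The restriction is twice the sum of $p_0^2$ and the energy \eqref{eq:unw} of $\Gamma_k$ with $\kappa=c+4$.

Three leaves attached to a vertex $p$ contribute $\sum_{i=1}^3(G_{c+3}(z_i)-pz_i)$. For $|p|<2$, give them the values of the three simple real roots of $z^3-(c+3)z=p$. Then the derivatives of $\mathcal E$ at these leaves vanish. The roots have sum zero, so the contribution does not depend on $p$, and we may drop it.

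Put $b_j'=-(a_j+b_j)$ and $\rho_j=a_j^2+a_jb_j+b_j^2-(c+1)$. By \eqref{eq:id} with $r=c+1$,
\[
G_{c+2}(a_j)+G_{c+2}(b_j)-a_jb_j=\tfrac12\rho_j^2-G_c(b_j')+\text{const}.
\]
The vertices $p_1,\dots,p_k$ have degree $4$ in $\Gamma_k$. Up to a constant, the remaining energy is therefore
\[
\Psi=\phi(p_0)+\sum_{j=1}^k\big(\tfrac12\rho_j^2+\sigma_j\tau_j\big),\qquad \sigma_j=p_j-b_j',\quad\tau_j=G_c[p_j,b_j']-p_{j-1}.
\]
Here $\phi=G_{-2}$ for $\Gamma_k'$ and $\phi=G_{c-1}$ for $\Gamma_{k,l}$. In every case $\phi'(\pm\zeta)=0$ and $\phi''(\pm\zeta)>0$.

\emph{Step 2: coordinates.} Take the base point $p_j=(-1)^{k-j}\zeta$, $b_j'=p_j$, $\rho_j=0$. It is real and has $a_j\ne b_j$, since $(a_j-b_j)^2=4(c+1)-3\zeta^2>0$. Hence $t=p_k-\zeta$ and $Z=(\rho_j,\sigma_j,\tau_j)_{j=1}^k$ are analytic coordinates centered there. The path values are recovered from
\[
p_{j-1}=G_c[p_j,p_j-\sigma_j]-\tau_j .
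\]
For $Z=0$ this reads $p_{j-1}=G_c'(p_j)$. So $p_0$ deviates from its base value by an amount $\delta(t)$ with $|\delta(t)|\asymp|t|^{d^k}$. The differential of $G_c[\cdot,\cdot]$ vanishes at $\pm(\zeta,\zeta)$, so $\mathrm dp_0=-\mathrm d\tau_1$ at the base point.

\emph{Step 3: the flat curve.} The base point is critical, and the quadratic part of $\Psi$ is $\frac12\phi''(\zeta)\tau_1^2+\sum_j(\frac12\rho_j^2+\sigma_j\tau_j)$. This form is nondegenerate in $Z$, and $\partial_Z\Psi(t,0)=O(\delta)$. Thus $\partial_Z\Psi=0$ has an analytic solution $Z(t)=O(\delta)$. The equations $\partial_{\rho_j}\Psi=\partial_{\sigma_j}\Psi=0$ then give $\rho_j,\tau_j=o(\delta)$. Therefore
\[
\Phi(t):=\Psi(t,Z(t))-\Psi(0,0)=\tfrac12\phi''(\zeta)\,\delta(t)^2(1+o(1))\asymp t^{m},\qquad m=2d^k .
\]
Along this curve the gradient is $(\Phi'(t),0)=O(|t|^{m-1})$. No KL exponent below $1-1/m$ is possible.
\end{proof}

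\begin{theorem}\label{thm:worst}
Let $\epsilon,\eta>0$ and $N\ge10$. The supremum over all weights and labels on $N$ vertices satisfies
\[
2\cdot3^{\lfloor(N-7)/3\rfloor}\le\sup m(E)\le3^N+1 .
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. For the lower bound use $\Gamma_k'$ with $w=1/(8\epsilon^2)$ and $k=\lfloor(N-7)/3\rfloor$, and add isolated vertices with value $u_i=1$.
\end{proof}

\subsection{An arithmetic dichotomy}
Weakly coupled bistable units have nondegenerate equilibria; see \cite{MS}. The next proposition shows that it is enough for the coupling to be weak in a non-Archimedean sense. The idea is akin to Gleason's $2$-adic proof of transversality for quadratic polynomials.

\begin{proposition}\label{prop:morse}
All critical points of $E$ are nondegenerate in each of the following cases.
\begin{itemize}
\item[\rm(a)] The weights are integers, there are no labels, and $\epsilon^{-2}$ is not an algebraic integer.
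\item[\rm(b)] The numbers $\epsilon^2w_{ij}$ and $\epsilon\eta\Lambda_i/2$ are rational, and some prime $p$ divides all their numerators in lowest terms.
\end{itemize}
\end{proposition}
\begin{proof}
A real number that is not integral over $\mathbb Z$ lies outside some valuation ring $\mathcal O$ of the field $\R$ \cite[Corollary 5.22]{AM}. Its inverse then lies in the maximal ideal $\mathfrak m$ of $\mathcal O$. Apply this to $\epsilon^{-2}$ in case (a) and to $1/p$ in case (b). In both cases all $\epsilon^2w_{ij}$ and $\epsilon\eta\Lambda_i/2$ belong to $\mathfrak m$. At a critical point we thus have
\[
u_i^3-u_i=2(Bu+b)_i,\qquad \epsilon\nabla^2E(u)=D-2B,\qquad D=\operatorname{diag}(3u_i^2-1),
\]
where $B$ and $b$ have entries in $\mathfrak m$.

Let $u_i$ be a coordinate of least valuation. If $u_i\notin\mathcal O$, dividing the $i$-th equation by $u_i^3$ gives $1\in\mathfrak m$, which is false. So $u\in\mathcal O^N$, and $u_i^3-u_i\in2\mathfrak m$ for all $i$. If $u_i\in\mathfrak m$, then $D_{ii}$ is a unit. Otherwise $u_i$ is a unit, so $u_i^2-1\in2\mathfrak m$ and $D_{ii}=2+3(u_i^2-1)\in2(1+\mathfrak m)$. Either way $D_{ii}\neq0$ and $2/D_{ii}\in\mathcal O$. Hence $\det(I-2D^{-1}B)\in1+\mathfrak m$ is nonzero.
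\end{proof}

\begin{theorem}\label{thm:dichotomy}
Consider graphs with $w_{ij}\in\{0,1\}$ and without labels, and put $q=\epsilon^{-2}$.
\begin{itemize}
\item[\rm(i)] If $q$ is not an algebraic integer, then $\theta(E)=1/2$ on every graph, and every convergent run converges R-linearly.
\item[\rm(ii)] Let $q$ be $8$ or an integer at least $10$. For all $k\ge1$ and $N\ge6k+4+q/2$, some graph on $N$ vertices has $m(E)\ge2^{k+1}$.
\end{itemize}
In particular, for rational $\epsilon^2\le1/10$, the worst exponent on $N$ vertices is $1-2^{-\Theta(N)}$ if $\epsilon^{-2}\in\mathbb Z$, and is $1/2$ otherwise.
\end{theorem}
\begin{proof}
A nondegenerate critical point has exponent $1/2$, and the limit of a run is critical by \eqref{eq:alg}. So (i) follows from Propositions \ref{prop:morse} and \ref{prop:rate}(i). In (ii), $\kappa=q/2$ equals $4+l$ or $\frac{11}2+l$ for an integer $0\le l\le q/2-4$. Apply Lemma \ref{lem:chain} to $\Gamma_{k,l}$ and add isolated vertices. The last statement follows with Proposition \ref{prop:upper}, since a rational algebraic integer is an integer.
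\end{proof}

\begin{remark}
The segmentation experiment of \cite{SSS} uses $\epsilon=\eta=10$. If the weights are binary floating-point numbers, Proposition \ref{prop:morse}(b) applies with $p=5$. For such data, and any labels $\pm1$, every convergent run is R-linear in exact arithmetic. No uniform bound on the linear factor is claimed. For real weights and the same $\epsilon,\eta$, linear convergence can fail, as the next section shows.
\end{remark}

\section{Slow convergence to global minimizers}\label{sec:slow}
Throughout this section $\gamma=\epsilon\eta$.

\subsection{Exponential order under a mass penalty}
We first build a degenerate minimizer from a separable quartic and a general quadratic form. The construction chains together triples that share one variable. For $k\ge1$, put $a_j=(-2)^{j-k}$ and $r_j=3a_{j-1}^2$. For $x=(x_0,\dots,x_{2k})$ and $1\le j\le k$, define
\begin{gather*}
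\sigma_j=x_{2j-2}+x_{2j-1}+x_{2j},\qquad \rho_j=x_{2j-2}^2+x_{2j-2}x_{2j-1}+x_{2j-1}^2-r_j,\\
\pi_j=\tfrac14x_{2k}+3\sum_{l=j}^{k-1}r_lx_{2l},\qquad
P_0(x)=\sum_{j=1}^k\Big(\sum_{i=2j-2}^{2j}G_{r_j}(x_i)+\tfrac12r_j^2-\pi_j\sigma_j+K\sigma_j^2\Big).
\end{gather*}
Thus $P_0$ is the sum of $\frac14\sum_ic_ix_i^4$, a quadratic form and a constant, where $c_i\in\{1,2\}$ and $c_{2k}=1$. Let $x_i^*=a_{\lfloor i/2\rfloor}$.

\begin{lemma}\label{lem:P}
For large $K$, the polynomial $P=P_0+(x_{2k}-1)^2$ is nonnegative and vanishes only at $x^*$. This point is a minimizer of order $2^{k+1}$, and $(x_{2k}-1)^2\le CP$ near it.
\end{lemma}
\begin{proof}
By \eqref{eq:id},
\[
P=\tfrac12\|\rho\|^2+K\|\sigma\|^2+(x_{2k}-1)^2+\sum_j\sigma_jR_j,\qquad R_j=G_{r_j}[x_{2j},x_{2j}-\sigma_j]-\pi_j .
\]
We claim that each $R_j$ lies in the ideal generated by all $\rho_l$, all $\sigma_l$ and $x_{2k}-1$. Work modulo this ideal. Differentiating \eqref{eq:id} in $a$ gives $G'_{r_{j+1}}(x_{2j})\equiv G'_{r_{j+1}}(x_{2j+2})$. Since $r_{j+1}=4r_j$,
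\[
G'_{r_j}(x_{2j})\equiv3r_jx_{2j}+G'_{r_{j+1}}(x_{2j+2})\quad(j<k),\qquad G'_{r_k}(x_{2k})=x_{2k}^3-\tfrac34x_{2k}\equiv\tfrac14x_{2k}.
\]
Hence $G'_{r_j}(x_{2j})\equiv\pi_j$, which proves the claim.

For $K=0$, the polynomial $P$ is positive outside some ball, and this remains true for all $K\ge0$. On that ball the claim gives $|R_j|\le C(\|\rho\|+\|\sigma\|+|x_{2k}-1|)$, with $C$ independent of $K$. For large $K$, Young's inequality yields
\begin{equation}\label{eq:Pequiv}
P\asymp\|\rho\|^2+\|\sigma\|^2+(x_{2k}-1)^2
\end{equation}
on the ball.

Put $t_j=x_{2j}-a_j$. On the set $\rho=\sigma=0$ we have $3x_{2j}^2+(2x_{2j-2}+x_{2j})^2=3a_j^2$, that is,
\begin{equation}\label{eq:square}
6a_jt_j+3t_j^2+(2t_{j-1}+t_j)^2=0 .
\end{equation}
If $t_k=0$, then successively $t_{k-1}=\dots=t_0=0$. So $x^*$ is the only zero of $P$.

The map $x\mapsto(t_0,\rho_1,\sigma_1,\dots,\rho_k,\sigma_k)$ has a triangular Jacobian at $x^*$, with diagonal entries $1$ and $3a_{j-1}$. It is therefore a coordinate system. Along $\rho=\sigma=0$, equation \eqref{eq:square} gives $|t_j|\asymp t_{j-1}^2$, and so $|t_k|\asymp t_0^{2^k}$. Off this curve $t_k$ changes by $O(\|\rho\|+\|\sigma\|)$. Hence \eqref{eq:Pequiv} becomes $P\asymp t_0^{2^{k+1}}+\|\rho\|^2+\|\sigma\|^2$ near $x^*$.
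\end{proof}

We realize the quadratic form by a Laplacian on two copies of the variables, in the spirit of Gremban's double cover \cite{Gr}. A vector of the form $(v,-v)$ is called \emph{odd}.

\begin{theorem}\label{thm:exp}
Let $\epsilon,\eta>0$, $k\ge1$, $N=4k+2$ and $m=2^{k+1}$. There are a complete graph on $N$ vertices with two labels and with weights arbitrarily close to $1/(2\epsilon^2N)$, and an odd point $u^*\in(-1,1)^N$, such that the following hold.
\begin{itemize}
\item[\rm(i)] For every $\mu\ge1/(\epsilon N)$, the point $u^*$ is the unique global minimizer of $E_\mu$, and it has order $m$. All runs for $E_\mu$ from a nonempty open set of initial points satisfy \eqref{eq:exact}.
\item[\rm(ii)] Let $\mu=0$, and let $M$ commute with the exchange of the two copies, as it does for exact solves and Jacobi sweeps. Then all runs from a nonempty relatively open set of odd vectors satisfy \eqref{eq:exact}.
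\end{itemize}
\end{theorem}
\begin{proof}
For small $\vartheta>0$, let $b\in(0,1)$ minimize $\chi(s)=\frac{1-\vartheta}4s^4+\frac\gamma2(s-1)^2$. As $\vartheta\to0$, the number $b$ has a positive limit. Put
\[
\varrho=\vartheta^{1/4}b,\qquad v_i=\varrho\,c_i^{1/4}x_i\quad(i<2k),\qquad v_{2k}=bx_{2k}.
\]
Then $\varrho^4P_0(x)=\frac14\sum_{i<2k}v_i^4+\frac\vartheta4v_{2k}^4+\frac12v^TSv+\text{const}$, with a symmetric matrix $S=O(\varrho^2)$. Define
\[
\mathcal L=I-\frac1N\mathbf 1\mathbf 1^T+\frac12\begin{pmatrix}S&-S\\-S&S\end{pmatrix}.
\]
Its rows sum to zero, and its off-diagonal entries are $-1/N+O(\varrho^2)$. Take $w_{ij}=-\mathcal L_{ij}/(2\epsilon^2)>0$ for $i\neq j$. Label the last vertex of the first copy by $1$ and the last vertex of the second copy by $-1$. Writing $u=(e+v,e-v)$ and expanding gives, up to a constant,
\[
\epsilon E_\mu=2\varrho^4P_0(x)+2\big(\chi(v_{2k})-\chi(b)\big)+\sum_i\big(3v_i^2e_i^2+\tfrac12e_i^4\big)+\gamma e_{2k}^2+2\big(\epsilon\mu-\tfrac1N\big)\Big(\sum_ie_i\Big)^2 .
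\]
For small $\vartheta$ we have $\chi(v_{2k})-\chi(b)\ge\frac\gamma2b^2(x_{2k}-1)^2\ge\varrho^4(x_{2k}-1)^2$. So the sum of the first two terms is at least $2\varrho^4P(x)$, and by Lemma \ref{lem:P} it is at most $CP(x)$ near $x^*$.

Let $u^*$ correspond to $x=x^*$ and $e=0$. If $\epsilon\mu\ge1/N$, the other terms are positive for $e\ne0$. They are comparable to $\|e\|^2$ near $u^*$, because no $x_i^*$ vanishes. Lemma \ref{lem:P} and Proposition \ref{prop:rate}(ii) now give (i).

In (ii), the iteration \eqref{eq:alg} preserves odd vectors, and $\nabla E$ is odd at odd points. On the odd subspace $E$ agrees with $E_\mu$, and $u^*$ is a minimizer of order $m$ of this restriction. The proof of Proposition \ref{prop:rate}(ii) applies within the subspace.
\end{proof}

\subsection{Every even order on trees}
We return to \eqref{eq:E} without a penalty. Let $\psi:\R\to\R$ be the inverse of $x\mapsto x^3+x$. On a star, eliminating the outer vertices leads to scalar functions of the form
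\begin{equation}\label{eq:family}
\varphi(t;\xi)=\pi(t)-\sum_{i=1}^kA_i\,\psi(t/s_i+\tau_i).
\end{equation}
Here $\pi$ is a monic cubic and $A_i,s_i>0$. The $s_i$ are regarded as fixed. The parameter $\xi\in\R^{2k+3}$ collects the three free coefficients of $\pi$ and all pairs $(A_i,\tau_i)$.

\begin{lemma}\label{lem:star}
Let $k\ge0$ and $j=2k+3$. There are $s_1,\dots,s_k$ and $\xi^*$ such that $\varphi(t;\xi^*)/t^j$ extends to a positive analytic function on $\R$, and $\xi\mapsto(\partial_t^l\varphi(0;\xi))_{0\le l<j}$ is a local diffeomorphism at $\xi^*$.
\end{lemma}
\begin{proof}
For $k=0$ take $\pi(t)=t^3$. Assume the statement for $k$, and use the first $j$ Taylor coefficients $c=(c_l)$ as parameters:
\[
\varphi(t;c)=\sum_{l<j}c_lt^l+t^jr(t,c),\qquad r(\cdot,0)>0 .
\]
All derivatives of $\psi$ of positive order tend to $0$ at $\pm\infty$, and none vanishes identically. Hence $\psi^{(j)}$ has a positive global maximum at some $\tau^*$. Direct substitution shows that $(27x^2+4)\psi''+27x\psi'-3\psi=0$. Differentiating $j$ times gives
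\[
(27x^2+4)\psi^{(j+2)}+27(2j+1)x\,\psi^{(j+1)}+(27j^2-3)\psi^{(j)}=0 .
\]
Since $\psi^{(j+1)}(\tau^*)=0$, it follows that $\psi^{(j+2)}(\tau^*)<0$.

Put $\tilde\varphi(t)=\varphi(t;c)-s^jA\psi(t/s+\tau)$ with $c_l=s^{j-l}e_l$. The rescaled function
\begin{equation}\label{eq:rescaled}
Y_s(x)=s^{-j}\tilde\varphi(sx)=\sum_{l<j}e_lx^l+x^jr(sx,c)-A\psi(x+\tau)
\end{equation}
is analytic in $(s,x,e,A,\tau)$, also at $s=0$. The derivatives of $Y_0$ at $0$ of orders $0,\dots,j+1$ vanish for
\[
\tau=\tau^*,\qquad A=j!\,r(0,0)/\psi^{(j)}(\tau^*)>0,\qquad e_l=A\psi^{(l)}(\tau^*)/l! .
\]
Their Jacobian with respect to $(e,A,\tau)$ is triangular, with diagonal entries $l!$, $-\psi^{(j)}(\tau^*)$ and $-A\psi^{(j+2)}(\tau^*)$. For small $s>0$, the implicit function theorem gives nearby parameters at which the same derivatives of $Y_s$ vanish and the Jacobian is invertible.

It remains to prove that $\tilde\varphi(t)/t^{j+2}>0$ everywhere. Since $|\psi(x)|\le|x|$, the term $t^3$ dominates for $|t|\ge T$, with $T$ independent of small $s$. On $[-T,T]$, the function $r(\cdot,c)$ has a positive lower bound for small $c$. So $x^jr$ dominates in \eqref{eq:rescaled} for $R\le|x|\le T/s$, with $R$ independent of $s$. Finally,
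\[
Y_0^{(j)}(x)=A\big(\psi^{(j)}(\tau^*)-\psi^{(j)}(x+\tau^*)\big)\ge0,\qquad Y_0^{(j+2)}(0)>0 .
\]
By Taylor's formula, $Y_0(x)/x^{j+2}$ is positive on $[-R,R]$. There $Y_s(x)/x^{j+2}$ converges to it uniformly. A small $s_{k+1}=s$ completes the induction.
\end{proof}

The linear and constant terms needed in \eqref{eq:family} must be produced with labels $\pm1$ only. A \emph{cell} is an unlabelled vertex with two leaves, labelled $\pm1$ and attached with weights $\omega_\pm/(2\epsilon^2)$, where $0<\omega_\pm\le1$. Let $\gamma\ge2$, and let $u$ be the value at the unlabelled vertex. The critical point equations at the leaves are
\[
v_\pm^3+(\gamma+\omega_\pm-1)v_\pm=\omega_\pm u\pm\gamma .
\]
They have unique solutions $v_\pm(u)$, which are analytic. The cell then contributes
\[
h(u)=u^3-u+\omega_+(u-v_+(u))+\omega_-(u-v_-(u))
\]
to the derivative of $\epsilon E$ at the unlabelled vertex.

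\begin{lemma}\label{lem:cell}
Let $\gamma\ge2$. For small $\alpha=(\alpha_0,\alpha_1)$, one can choose $\omega_\pm$ analytically in $\alpha$ so that
\[
h(u)=\alpha_0+\alpha_1u+\alpha_2(\alpha)u^2+u^3h_3(u,\alpha),
\]
where $\alpha_2$ and $h_3$ are analytic, $\alpha_2(0)=0$, and $h_3\ge3/8$ for all $u\in\R$.
\end{lemma}
\begin{proof}
For either leaf put $D=3v^2+\gamma+\omega-1\ge3v^2+2\omega$. Then $v'=\omega/D$ and
\[
\omega v'''=\omega^4\big(108v^2D^{-5}-6D^{-4}\big)\le30(\omega/D)^4\le\tfrac{15}8 .
\]
Hence $h'''\ge9/4$, which gives $h_3\ge3/8$.

For $\omega_\pm=\omega$, the function $h$ is odd and $h'(0)=2\omega-1-2\omega^2/D$. This is negative at $\omega=\frac12$ and positive at $\omega=1$, so it vanishes at some $\omega_0\in(\frac12,1)$. There put $v=v_+(0)>0$ and $x=\omega_0/D\le\frac12$. Using $\partial_\omega v=-v/D$ and $3v^2/D\le1-2x$, we find
\[
\partial_{\omega_\pm}h(0)=\mp v(1-x),\qquad
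\partial_{\omega_\pm}h'(0)=(1-x)^2-\frac{6x^2v^2}D\ge(1-x)^2-2x^2(1-2x)\ge\tfrac14-\tfrac2{27}.
\]
So $(\omega_+,\omega_-)\mapsto(h(0),h'(0))$ is a local diffeomorphism at $(\omega_0,\omega_0)$.
\end{proof}

\begin{theorem}\label{thm:tree}
Let $\epsilon\eta\ge2$ and let $m\ge4$ be even. There is a weighted tree with $3(m-2)/2$ vertices, two thirds of them labelled, on which $E$ has exactly one critical point. This point is the global minimizer and has order $m$. All runs from a nonempty open set of initial points satisfy \eqref{eq:exact}.
\end{theorem}
\begin{proof}
Let $m=2k+4$, and take $\xi$ near the point $\xi^*$ of Lemma \ref{lem:star}. Write $\pi(t)=x_0^3+\kappa_0x_0+b_0$ with $x_0=t+t_0$. For $1\le i\le k$ put
\[
\kappa_i=\sqrt{A_is_i},\qquad \beta_{0i}=\beta_{i0}=A_i/\sqrt{\kappa_i},\qquad b_i=\beta_{0i}t_0-\kappa_i^{3/2}\tau_i,
\]
and let all other $\beta_{il}$ be zero. Consider the system
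\begin{equation}\label{eq:ideal}
x_i^3+\kappa_ix_i+b_i=\sum_l\beta_{il}x_l,\qquad0\le i\le k .
\end{equation}
The equations with $i\ge1$ give $x_i=\sqrt{\kappa_i}\,\psi(t/s_i+\tau_i)$, and the remaining one becomes $\varphi(t;\xi)=0$. For $\xi=\xi^*$ the system thus has a single real solution $x^*$.

For small $\varrho>0$, put $h_*=h_3(0,0)$ and form a star on $\{0,\dots,k\}$ with weights $h_*\varrho^2\beta_{il}/(2\epsilon^2)$. Make vertex $i$ into a cell with
\[
\alpha^{(i)}=\Big(h_*\varrho^3b_i,\ h_*\varrho^2\big(\kappa_i-\textstyle\sum_l\beta_{il}\big)\Big).
\]
The result is a tree with $3(k+1)$ vertices. Eliminate the labelled leaves, substitute $u_i=\varrho x_i$, and divide by $h_*\varrho^3$. The critical point equations become
\begin{equation}\label{eq:real}
\frac{h_3(\varrho x_i,\alpha^{(i)})}{h_*}\,x_i^3+\frac{\alpha_2(\alpha^{(i)})}{h_*\varrho}\,x_i^2+\kappa_ix_i+b_i=\sum_l\beta_{il}x_l .
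\end{equation}
Since $\alpha_2(\alpha^{(i)})=O(\varrho^2)$, this system is analytic in $(\varrho,x,\xi)$ and equals \eqref{eq:ideal} at $\varrho=0$.

Near $x^*$, solve the equations with $i\ge1$ for $x_1,\dots,x_k$. What remains is an analytic perturbation $\varphi_\varrho(t;\xi)$ of $\varphi(t;\xi)$. By Lemma \ref{lem:star} and the implicit function theorem, there are parameters $\xi(\varrho)\to\xi^*$ for which $\varphi_\varrho(t;\xi(\varrho))/t^{m-1}$ is analytic and positive on a fixed interval about $0$. Then \eqref{eq:real} has exactly one solution in a fixed neighborhood of $x^*$.

Because $h_3\ge3/8$, the equation at a coordinate of largest modulus bounds all real solutions of \eqref{eq:real}, uniformly in small $\varrho$. As $\varrho\to0$, they can accumulate only at $x^*$. So $E$ has exactly one critical point for small $\varrho$, and by coercivity it is the global minimizer.

The Hessian in the eliminated variables is positive definite: its pivots are positive multiples of $D$ and of $3x_i^2+\kappa_i+o(1)$. The reduced energy has as derivative a positive multiple of $\varphi_\varrho$. The minimizer therefore has order $m$, and Proposition \ref{prop:rate}(ii) applies.
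\end{proof}

\begin{remark}\label{rem:PF}
Theorem \ref{thm:tree} exhausts the possible degenerate minimizers on connected graphs. There the Hessian of $E$ is irreducible and has nonpositive off-diagonal entries. By the Perron--Frobenius theorem, its kernel at a local minimizer is trivial or is spanned by a positive vector. Critical points are isolated by Proposition \ref{prop:upper}. So every local minimizer is nondegenerate or has an even order $m\ge4$. The same argument shows that the points in Lemma \ref{lem:chain} and Theorem \ref{thm:exp}(ii) are saddles of $E$, since their Hessians have nonzero kernel vectors with a zero entry.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The rate \eqref{eq:rate} of \cite{SSS} is attained on the graph Ginzburg--Landau model, whichever admissible line search steps and fixed preconditioner are used. For $\epsilon\eta\ge2$, no rate $O(n^{-a})$ with fixed $a>0$ holds on all weighted graphs, even when there is only one critical point. The worst KL exponent is $1-2^{-\Theta(N)}$, while arithmetic conditions on the data force the exponent $1/2$.

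Three questions are left open. The exponential growth rate of $m(E)$ is located only between $3^{1/3}$ and $3$. For minimizers of \eqref{eq:E} without a mass penalty, our lower bound on the order is linear in $N$ and the upper bound is exponential. Finally, Theorem \ref{thm:dichotomy} does not decide the cases where $\epsilon^{-2}$ is one of $1,\dots,7,9$ or an irrational algebraic integer.

\end{document}
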